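# Two Tasks with a Common Maximizer Break the Curse of Dimensionality in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is widely used for tuning and calibration, but it scales poorly with the dimension $d$ of the design space. Many applications offer several tasks that differ globally and yet share their optimal solution. The objective of this work is to determine what this property is worth when one task is evaluated per round. We condition a multi-task Gaussian process on the sphere on its tasks having the same, or nearby, maximizers. Two tasks, with any nonsingular task kernel, then make the average objective fall off quadratically over the whole domain, with a condition number independent of $d$. As a result, a two-step algorithm has regret $\mathrm{poly}(d)+O(d\sqrt T)$ after $T$ rounds. With a large enough constant number of a priori independent tasks, the regret is $O(d\sqrt T)$, which is optimal and is the rate of a linear bandit. Without the conditioning, every algorithm needs $\exp(d^{\Omega(1)})$ evaluations for Matérn kernels with a small constant length scale, however correlated the tasks are. The separation is also proved on the cube.

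**Keywords:** Multi-task Bayesian Optimization; Common Maximizer; Curse of Dimensionality; Bayesian Regret.

## 1 Introduction

Tuning a learning algorithm or calibrating a simulator means optimizing an expensive function that is known only through noisy values. Bayesian optimization (BO) models this function as a Gaussian process (GP) and chooses the evaluations sequentially (Srinivas et al., 2012). Its main obstacle is the dimension $d$. Guarantees that are polynomial in $d$ usually rest on low-dimensional structure, such as additivity (Kandasamy et al., 2015) or a few relevant directions (Wang et al., 2016).

Multi-task BO treats several related functions together (Swersky et al., 2013). Shen et al. (2023) give an example from additive manufacturing, in which each printing condition has its own calibration loss and all the losses are minimized by the true material properties. They therefore assume that the tasks have a common optimizer and may be very different elsewhere. Their algorithm, MT-GPUCB, evaluates one task per round and is no-regret.

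However, their proof works equally well when the optimizers differ, and their bound is never smaller than the single-task bound. A basic question thus remains: can several tasks with a common optimizer be easier than one task, when all evaluations are counted?

The objective of this work is to answer that question. We combine the two hypotheses of Shen et al. (2023), a multi-task GP prior and a common maximizer, by conditioning the first on the second. The contributions are as follows:

- Two tasks suffice to remove all competing near-optima. The average objective has global quadratic growth with a dimension-free condition number (Theorem 1).
- The regret with two tasks is $\mathrm{poly}(d)+O(d\sqrt T)$. With a constant number of a priori independent tasks it is $O(d\sqrt T)$, using $O(d)$ operations per round (Theorem 2). This rate is optimal (Theorem 3).
- The gain comes from the agreement of the maximizers. With one task, or with correlated tasks that are not conditioned to agree, Matérn priors with a small constant length scale require $\exp(d^{\Omega(1)})$ evaluations (Theorem 4). The same separation holds on the cube (Theorem 5).

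**Remark 1** (Discussion on related work). *Multi-task regret bounds exploit similarity of function values (Krause and Ong, 2011; Sessa et al., 2023; Shen et al., 2023). They approach the single-task bound as the tasks become identical, and the correlations they use can be hard to estimate (Hvarfner et al., 2026). The gain proved here needs no prior correlation and goes below the single-task complexity. For one task, Bayesian regret $\tilde O(\sqrt T)$ is known in fixed dimension (Scarlett, 2018; Iwazaki, 2025), with constants that depend on $d$ and on the gap between the best peaks. Theorem 1 replaces those constants by dimension-free ones.*

*Isotropic GPs on the sphere are spherical spin glasses (Benning and Döring, 2026). Their many peaks are well studied (Auffinger et al., 2013; Chatterjee, 2014), as are barriers for restricted classes of algorithms (Huang and Sellke, 2022). Theorem 4 is included because our comparison needs a benchmark valid for all algorithms. Our model is related to spiked landscapes (Ros et al., 2019) and quiet planting (Krzakala and Zdeborová, 2009). It differs in that no spike is added, and each task alone can have exactly the unplanted law.*

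Section 2 sets up the model and Section 3 introduces the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Theoretical Foundations of Multi-Task Bayesian Optimization

Unless stated otherwise, the design space $\mathcal X$ is the unit sphere in $\mathbb R^d$. We put $n=d-1$ and write $\nabla,\nabla^2$ for the gradient and Hessian on the sphere. The design kernel is

$$k_{\mathcal X}(x,x')=\mathbb E\,e^{-U\|x-x'\|^2/2},\tag{1}$$

where $U>0$ has a law that does not depend on $d$, and $\mathbb EU^{2+\beta}<\infty$ for some $\beta\in(0,1]$. This covers the squared exponential and rational quadratic kernels. It also covers the Matérn kernel with smoothness $\nu>2$ and length scale $\ell$, for which $U=\nu/(\ell^2\Gamma)$ with $\Gamma\sim\mathrm{Gamma}(\nu,1)$.

Put $\lambda=\mathbb EU$. On the sphere, $k_{\mathcal X}(x,x')=\xi(\langle x,x'\rangle)$, where $\xi(q)=\sum_{k\ge0}\xi_kq^k$ has positive coefficients and

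$$\xi_1(1-q)\le1-\xi(q)\le\lambda(1-q).\tag{2}$$

The task kernel $K_{\mathcal Z}$ is a positive definite $M\times M$ matrix with unit diagonal. Under the prior $P$, the vector $f=(f_1,\dots,f_M)$ is a centered GP with covariance $K_{\mathcal Z}(m,m')k_{\mathcal X}(x,x')$.

In round $t$ the learner chooses a point $x_t$ and one task $m_t$. It observes $y_t=f_{m_t}(x_t)+\zeta_t$, where the $\zeta_t$ are independent $N(0,\sigma^2)$ and $\sigma>0$. The usual posterior mean and standard deviation under $P$ are denoted by $\mu_t(x,m)$ and $\sigma_t(x,m)$. As in Shen et al. (2023), regret is charged on all tasks:

$$F=\frac1M\sum_{m=1}^Mf_m,\qquad x^*\in\arg\max F,\qquad r_t=F(x^*)-F(x_t),\qquad R_T=\sum_{t=1}^Tr_t .$$

The range of $F$ is of order $\sqrt d$, so random guessing has regret of order $T\sqrt d$.

Positive constants $c,C,C_0,\dots$ may depend on the law of $U$ and on $\sigma$, $M$ and $K_{\mathcal Z}$. They never depend on $d$ or $T$. All statements are for $d$ larger than such a constant.

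## 3 Multi-Task Localization and Ascent

Each $f_m$ almost surely has a unique maximizer $z_m$ (Kim and Pollard, 1990, Lemma 2.6).

**Assumption 1.** $\|z_m-z_{m'}\|\le\delta$ *for all tasks $m,m'$.*

The case $\delta=0$ is the assumption of Shen et al. (2023). Our upper bounds also allow a small constant $\delta>0$.

To condition on the maximizers we use the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6; Armentano et al., 2023). Let $G$ be a Gaussian field with $C^2$ paths on a smooth manifold. Suppose that each $\nabla G(z)$ is nondegenerate, with density $p(z)$ at zero. Then

$$\mathbb E\sum_{z:\nabla G(z)=0}\Phi(z)=\int p(z)\,\mathbb E\big[|\det\nabla^2G(z)|\,\Phi(z)\,\big|\,\nabla G(z)=0\big]\,dz.\tag{3}$$

Here $\Phi(z)\ge0$ is a function of $z$ and of continuous fields that are jointly Gaussian with $G$. The formula extends from continuous to Borel weights by a monotone class argument.

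For $\mathbf z\in\mathcal X^M$, let $Q_{\mathbf z}$ be the Gaussian law of $f$ given $\nabla f_m(z_m)=0$ for all $m$. Formula (3), applied to $G(\mathbf z)=\sum_mf_m(z_m)$, shows that the law of $f$ given its maximizers is

$$P_{\mathbf z}(df)=\frac{\Omega(f)\,Q_{\mathbf z}(df)}{\mathbb E_{Q_{\mathbf z}}\Omega},\qquad\Omega(f)=\prod_{m=1}^M|\det\nabla^2f_m(z_m)|\,\mathbf 1\{z_m\text{ maximizes }f_m\}.\tag{4}$$

The learner does not know $\mathbf z$. Our upper bounds are uniform over all $\mathbf z$ satisfying Assumption 1, so they also hold for $P$ conditioned on that assumption.

For $\delta=0$, let $P_*$ be the mixture of $P_{(z,\dots,z)}$ over uniform $z$. When $K_{\mathcal Z}=I$, it can be sampled by drawing independent GPs and rotating each one, uniformly at random, subject to its maximizer landing at $z$. Each task is then exactly a sample of $\mathcal{GP}(0,k_{\mathcal X})$.

The algorithm works in the charts $\psi_a(v)=(a+v)/\|a+v\|$, defined for $a\in\mathcal X$, $v\perp a$ and $\|v\|\le1$. The image of $\psi_a$ contains all points within distance $1/2$ of $a$, and

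$$\tfrac12\|v-v'\|\le\|\psi_a(v)-\psi_a(v')\|\le\|v-v'\|.\tag{5}$$

> **Algorithm 1: Multi-task localization and ascent**
>
> **Input:** budget $N$, growth constant $\kappa$, radius $\rho\le1/2$.
>
> **Step 1 (localize).** Use one of the following rules.
>
> (a) For $t=1,\dots,N$, evaluate a pair $(x_t,m_t)$ maximizing $\sigma_{t-1}(x,m)$, with a fixed rule for ties. Let $a$ maximize $\sum_m\mu_N(\cdot,m)$.
>
> (b) For $i=1,\dots,N$, draw $x_i$ and $m_i$ uniformly and observe $y_i^\pm$ at $(\pm x_i,m_i)$. Let $\hat\theta=\frac d{2N}\sum_i(y_i^+-y_i^-)x_i$ and $a=\hat\theta/\|\hat\theta\|$.
>
> **Step 2 (ascend).** Set $v_d=0$. For $j=d,d+1,\dots$:
>
> 1. Draw a task $m$ and a unit vector $e\perp a$ uniformly. Put $h_j=\frac12(d/j)^{1/4}$.
> 2. Observe $y^\pm$ at $(\psi_a(v_j\pm h_je),m)$. Put $g_j=n(y^+-y^-)e/(2h_j)$.
> 3. Let $v_{j+1}$ be the projection of $v_j+4g_j/(\kappa\sqrt d\,j)$ onto $\{\|v\|\le\rho\}$.

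- **Step 1** finds a point within a small constant distance of $x^*$. Rule (a) is uncertainty sampling with the ordinary multi-task posterior. Rule (b) estimates only the linear trend of $F$.
- **Step 2** is stochastic gradient ascent with the spherical estimator of Flaxman et al. (2005), in the symmetric form analyzed by Shamir (2017).

Both steps are standard. What is new is that Assumption 1 makes them sufficient for global optimization.

## 4 Regret Analysis for Multi-Task Localization and Ascent

The analysis rests on the following description of the conditioned objective.

**Theorem 1.** *Let $M\ge2$. There are constants $\delta,\kappa,B>0$ such that, for every $\mathbf z$ satisfying Assumption 1, with $P_{\mathbf z}$-probability at least $1-e^{-d/2}$,*

$$\kappa\sqrt d\,\|x-x^*\|^2\le F(x^*)-F(x)\le8B\sqrt d\,\|x-x^*\|^2\qquad\text{for all }x\in\mathcal X.\tag{6}$$

*If $K_{\mathcal Z}=I$, then $\delta,\kappa,B$ do not depend on $M$.*

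*Proof.* See Appendix A. □

The reason is a count of equations. A near-optimum of one task must make $n$ gradient coordinates small, and there are $n$ free variables. A near-optimum of two tasks must make $2n$ coordinates small. Away from the common maximizer, this is so unlikely that the conditioning in (4) cannot compensate.

**Theorem 2.** *Let $f\sim P_{\mathbf z}$, where $\mathbf z$ satisfies Assumption 1 with a small enough constant $\delta$. Suppose that one of the following conditions holds.*

1. *$M\ge2$, the task kernel is arbitrary, and rule (a) is used with a suitable $N\le d^C$.*
2. *$K_{\mathcal Z}=I$, $M\ge M_0$ for a constant $M_0$ depending only on $k_{\mathcal X}$, and rule (b) is used with a suitable $N\le Cd$.*

*For suitable constants $\kappa,\rho$, there is an event $\mathcal E$ of probability at least $1-e^{-cd}$, determined by $f$ and Step 1, such that for all $T\ge1$,*

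$$\mathbb E[R_T\mid\mathcal E]\le\begin{cases}d^{C}+Cd\sqrt T&\text{under condition (1)},\\ Cd\sqrt T&\text{under condition (2)}.\end{cases}$$

*Moreover, $\mathbb E[r_T\mid\mathcal E]\le Cd/\sqrt T$ for $T\ge4N$. The bounds on $R_T$ hold without conditioning on $\mathcal E$ when $T\le e^{cd}$.*

*Proof.* See Appendix B.1. □

The term $d\sqrt T$ is the regret of a linear bandit on the sphere (Rusmevichientong and Tsitsiklis, 2010). It cannot be improved.

**Theorem 3.** *Let $M\ge2$ and $f\sim P_*$. Every algorithm has $\mathbb ER_T\ge cd\sqrt T$ for all $T\ge d$.*

*Proof.* See Appendix B.2. □

We next compare with the prior that is not conditioned on Assumption 1. By *the cube* we mean $[0,d^{-1/2}]^d$. This is equivalent to the unit cube with length scale $\ell\sqrt d$, the scaling recommended by Hvarfner et al. (2024).

**Theorem 4.** *Let $\mathcal X$ be the sphere or the cube. Let $k_{\mathcal X}$ be Matérn with $\nu>2$ and fixed $\ell\le\ell_0(\nu)$. Let $f\sim P$, with any $M\ge1$ and any task kernel. Put $\Lambda=\log(dT)$. For every algorithm and every $T\ge1$,*

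$$\mathbb P\Big(\min_{t\le T}r_t\ge\frac{c\sqrt d}{\Lambda^{\nu+1}}\Big)\ge1-C\exp\Big(-\frac{cd}{\Lambda^{2\nu+2}}\Big).$$

*Proof.* See Appendix C.2. □

Reaching $r_t\le1$ with probability $1/2$ therefore takes $\exp(cd^{1/(2\nu+2)})$ evaluations without Assumption 1, and $\mathrm{poly}(d)$ evaluations with it. In particular, let $f\sim P_*$ with $M=2$ and $K_{\mathcal Z}=I$. Neither task can be optimized from polynomially many of its own values, but both can be optimized together.

The separation does not rely on the symmetry of the sphere.

**Theorem 5.** *Let $\mathcal X$ be the cube and let $k_{\mathcal X}$ be as in Theorem 4. Let $M=2$ and $K_{\mathcal Z}=I$, and condition $P$ on Assumption 1 with $\delta=\ell/\log(1/\ell)$. For every $T$ there are an algorithm and an event $\mathcal E$ of probability at least $1-e^{-d}$ such that*

$$\mathbb E[R_T\mid\mathcal E]\le(d\log2T)^C\sqrt T.$$

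*Proof.* See Appendix C.3. □

**Remark 2** (Discussion on the conditions). *Theorems 1–3 hold for every kernel (1) and every length scale. The number $M_0$ and the exponent in condition (1) depend on the kernel and may be very large when the length scale is short. Rule (a) uses polynomially many evaluations, but it involves global maximizations that we do not know how to perform efficiently. Under condition (2), every round takes $O(d)$ operations.*

## 5 Conclusion

A common maximizer changes the complexity of multi-task BO. For the priors of Theorem 4, task correlation leaves the number of evaluations superpolynomial in $d$. Two tasks with nearby maximizers make it polynomial, and on the sphere a constant number of them give the optimal regret $d\sqrt T$.

Three questions remain. The first is to find the smallest $M_0$ and the best exponent for two tasks. The second is whether two tasks suffice for a polynomial-time algorithm. The third is whether a confidence-bound rule such as MT-GPUCB can attain these rates.

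## A Proof of Theorem 1

The appendices use the Dudley, Borell–TIS, Slepian and Sudakov–Fernique inequalities (Adler and Taylor, 2007). They also use Bernstein's inequality and concentration on the sphere (Vershynin, 2018). Two further facts about centered Gaussian laws are needed (Bogachev, 1998).

- **Anderson's inequality.** Conditioning linear functionals to vanish makes every measurable seminorm stochastically smaller.
- **The Cameron–Martin inequality.** If $S$ is symmetric, then $Q(S+h)\ge e^{-\|h\|^2/2}Q(S)$, where $\|h\|$ is the norm in the reproducing kernel Hilbert space (RKHS) of $Q$.

### A.1 Regularity of the Sample Paths

Let $\alpha=\beta/2$. The $C^{2,\alpha}$ norm of $\varphi$ is the sum of the suprema of $|\varphi|$, $\|D\varphi\|$ and $\|D^2\varphi\|$ and the $\alpha$-Hölder constant of $D^2\varphi$, all in operator norm. Let $\|h\|_*$ be the supremum over $a$ of this norm for $h\circ\psi_a$, and let $\|f\|_*=\max_m\|f_m\|_*$.

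At $v=0$, the gradient and Hessian of $h\circ\psi_a$ are $\nabla h(a)$ and $\nabla^2h(a)$. If $\|h\|_*\le H$, then

$$\|\nabla h(x)\|^2\le2H(\max h-h(x)),\qquad|h(x)-h(z)|\le8H\|x-z\|^2\ \text{ when }\nabla h(z)=0.\tag{7}$$

The first inequality follows by evaluating $h\circ\psi_x$ at $\nabla h(x)/H$. The second follows from Taylor's formula and (5) when $\|x-z\|\le1/2$, and from $|h|\le H$ otherwise.

**Lemma 1.** *If $g\sim\mathcal{GP}(0,k_{\mathcal X})$, then $\mathbb P(\|g\|_*>C\sqrt d+t)\le e^{-ct^2}$ for $t\ge0$. The same bound holds for the $C^{2,\alpha}$ norm of $g$ on the unit ball.*

*Proof.* Extend $g$ to $\mathbb R^d$ with kernel (1). Its spectral measure is the law of $\omega=\sqrt U\,N(0,I_d)$, and $\mathbb E|\langle\omega,u\rangle|^{4+2\beta}\le C$ for unit vectors $u$. For $j\le2$, the field $Y_j(x,u)=D^jg(x)[u,\dots,u]$ therefore has bounded variance, and

$$\begin{aligned}\mathbb E\big(Y_j(x,u)-Y_j(x',u')\big)^2&=\mathbb E\big|\langle\omega,u\rangle^je^{i\langle\omega,x\rangle}-\langle\omega,u'\rangle^je^{i\langle\omega,x'\rangle}\big|^2\\&\le C(\|x-x'\|+\|u-u'\|)^{2\beta}.\end{aligned}\tag{8}$$

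For $x$ in the unit ball, the index set has $\varepsilon$-covering number at most $(C/\varepsilon)^{2d}$. Dudley's inequality gives $\mathbb E\sup|Y_j|\le C\sqrt d$ and

$$\mathbb E\sup_{u,\ \|x-x'\|\le s}|Y_2(x,u)-Y_2(x',u)|\le Cs^\beta\sqrt{d\log(C/s)}.$$

Multiply by $s^{-\alpha}$ and sum over dyadic $s\le2$. This bounds the expected $C^{2,\alpha}$ norm on the ball by $C\sqrt d$. That norm is a supremum of linear functionals of bounded variance, so Borell–TIS gives the tail. The first three derivatives of $\psi_a$ are bounded by absolute constants, and the chain rule gives the claim for $\|g\|_*$. □

### A.2 Proof of the Quadratic Growth

Lemma 2 transfers estimates from the Gaussian law $Q_{\mathbf z}$ to $P_{\mathbf z}$. Lemma 3 then excludes a second near-optimum shared by two tasks.

**Lemma 2.** *For every $\mathbf z$ and every event $A$, which may also involve independent noise,*

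$$P_{\mathbf z}(A)\le e^{C_0d}\,Q_{\mathbf z}(A)^{1/2}.$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to bound $(\mathbb E\Omega^2)^{1/2}/\mathbb E\Omega$ under $Q_{\mathbf z}$. Since $\Omega\le\|f\|_*^{nM}$, Lemma 1 and Anderson's inequality give $(\mathbb E\Omega^2)^{1/2}\le(C\sqrt d)^{nM}$.

The symmetric set $S=\{\|f\|_*\le C_1\sqrt d,\ \nabla f_m(z_m)=0\ \forall m\}$ has $Q_{\mathbf z}(S)\ge1/2$ for a suitable $C_1$. Let

$$h_m=C_2\sqrt d\,k_{\mathcal X}(\cdot,z_m),\qquad C_2=(16C_1+2)/\xi_1.$$

As $\nabla h_m(z_m)=0$, the vector $h$ lies in the RKHS of $Q_{\mathbf z}$. Its squared norm is at most $C_2^2dM/\lambda_{\min}(K_{\mathcal Z})$. Hence $Q_{\mathbf z}(S+h)\ge e^{-Cd}$.

For $f\in S+h$, inequalities (2) and (7) give $f_m(x)-f_m(z_m)\le-\sqrt d\|x-z_m\|^2$. So $z_m$ maximizes $f_m$, and $\nabla^2f_m(z_m)\preceq-2\sqrt d\,I$. Thus $\mathbb E\Omega\ge e^{-Cd}(\sqrt d)^{nM}$. □

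Put $A_0=2C_0+2$. An event of $Q_{\mathbf z}$-probability at most $Ce^{-A_0d}$ then has $P_{\mathbf z}$-probability at most $Ce^{-d}$. Choose $B$ such that $P(\|f\|_*>B\sqrt d)\le e^{-A_0d}$, and write

$$H=B\sqrt d,\qquad G_m=\max f_m-f_m.$$

**Lemma 3.** *There is $\varepsilon\in(0,1)$ with the following property. Let $s_0\in(0,1)$, $m\ne m'$ and $\|z_m-z_{m'}\|\le s_0/2$. With $P_{\mathbf z}$-probability at least $1-C(s_0)e^{-d}$, we have $\|f\|_*\le H$ and*

$$G_m(x)+G_{m'}(x)\ge\tfrac14\varepsilon^2H\|x-z_m\|^2\qquad\text{whenever }\|x-z_m\|\ge s_0.\tag{9}$$

*Proof.* We first bound a conditional variance. Let $g\sim\mathcal{GP}(0,k_{\mathcal X})$ and $x\ne z$. Let $u\perp x$ be a unit vector and put $e=(x-z)/\|x-z\|$. The polynomial

$$\varphi(w)=\langle w-z,u\rangle\langle w-z,e\rangle$$

has squared RKHS norm at most $1/\xi_0+4/\xi_1+1/\xi_2$. It satisfies $\nabla\varphi(z)=0$ and $\langle\nabla\varphi(x),u\rangle=\|x-z\|(1+\langle e,u\rangle^2)$. The conditional variance of a functional is its squared norm on the part of the RKHS that satisfies the homogeneous constraints. Therefore

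$$\mathrm{Cov}\big(\nabla g(x)\mid\nabla g(z)\big)\succeq c\|x-z\|^2I_n.$$

Write $f=\sqrt{\lambda_{\min}(K_{\mathcal Z})}\,(g_1,\dots,g_M)+f'$, where the $g_m$ are independent copies of $g$ and $f'$ is an independent GP. Conditioning on $f'$ as well can only reduce covariances. So if $x$ is at distance at least $s/2$ from both $z_m$ and $z_{m'}$, then

$$\mathrm{Cov}_{Q_{\mathbf z}}\big(\nabla f_m(x),\nabla f_{m'}(x)\big)\succeq cs^2I_{2n},\tag{10}$$

where the left side is the covariance of the stacked vector.

For $s=2^js_0\le2$ with $j\ge0$, consider the shell $\{s\le\|x-z_m\|\le2s\}$. It contains an $\varepsilon s$-net with at most $(5/\varepsilon)^d$ points, and (10) holds at each of them.

Suppose that $\|f\|_*\le H$ and that (9) fails at a point $x$ of this shell. Then $G_m(x)$ and $G_{m'}(x)$ are at most $\varepsilon^2Hs^2$. By (7), the functions $\sqrt{G_m}$ and $\sqrt{G_{m'}}$ are $2\sqrt H$-Lipschitz. So both gaps are at most $9\varepsilon^2Hs^2$ at the nearest net point. By (7) again, both gradients there have norm at most $5\varepsilon Hs$.

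By (10), the joint density of these gradients is at most $(C/s)^{2n}$. An $n$-dimensional ball of radius $R$ has volume at most $(CR/\sqrt n)^n$. The $Q_{\mathbf z}$-probability that some net point has two such small gradients is thus at most

$$(5/\varepsilon)^d\,(CB\varepsilon)^{2d-2}.$$

This is at most $e^{-A_0d}$ for a small enough $\varepsilon$ that does not depend on $s_0$. Sum over the shells, add $Q_{\mathbf z}(\|f\|_*>H)\le e^{-A_0d}$, and apply Lemma 2. □

*Proof of Theorem 1.* Define $\gamma$, $s_0$ and $\delta$ by

$$\gamma=\varepsilon^2/32,\qquad(8s_0)^\alpha=\gamma/128,\qquad8\delta^2=\gamma s_0^2.$$

Apply Lemma 3 to the pairs $(m,m+1)$, with indices taken cyclically. The conclusions hold together with probability at least $1-e^{-d/2}$. If $K_{\mathcal Z}=I$, then $P_{\mathbf z}$ is a product law, so each pair can be treated with the constants for $M=2$.

Let $\bar G=M^{-1}\sum_mG_m$, which is a constant minus $F$. If $\|x-z_1\|\ge2s_0$, then $\|x-z_m\|\ge\|x-z_1\|/2\ge s_0$ for all $m$. Averaging (9) gives

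$$\bar G(x)\ge\gamma H\|x-z_1\|^2\qquad\text{when }\|x-z_1\|\ge2s_0.$$

By (7), $\bar G(x^*)\le\bar G(z_1)\le8H\delta^2=\gamma Hs_0^2$. Hence $\|x^*-z_1\|<2s_0$. For $\|x-x^*\|\ge4s_0$ it follows that

$$F(x^*)-F(x)\ge\gamma H\big(\tfrac14\|x-x^*\|^2-s_0^2\big)\ge\tfrac18\gamma H\|x-x^*\|^2.\tag{11}$$

For the remaining points, fix a unit vector $u\perp x^*$ and let

$$D(t)=\big(F(x^*)-F(\psi_{x^*}(tu))\big)/t^2.$$

By (5) and (11), $D(8s_0)\ge\gamma H/32$. By Taylor's formula, $D(t)$ is within $Ht^\alpha$ of $-\frac12\nabla^2F(x^*)[u,u]$. So for $0<t\le8s_0$,

$$D(t)\ge\gamma H/32-2H(8s_0)^\alpha=\gamma H/64.$$

By (5), this covers every $x$ with $\|x-x^*\|\le4s_0$. The lower bound in (6) follows with $\kappa=\gamma B/64$. The upper bound is (7). □

Let $\mathcal E_0$ denote the event used in this proof. It includes $\|f\|_*\le H$.

## B Proof of Theorems 2 and 3

### B.1 Proof of Theorem 2

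Fix $\rho\le1/2$ such that $2B(2\rho)^\alpha\le\kappa/4$. Lemmas 4 and 5 treat the two rules of Step 1, and Lemma 6 treats Step 2.

**Lemma 4.** *Let $\mathcal X$ be any compact subset of the unit ball. For all constants $\varepsilon,A>0$ there is $N\le d^C$ such that rule (a) satisfies*

$$P\Big(\max_m\|f_m-\mu_N(\cdot,m)\|_\infty>\varepsilon\sqrt d\Big)\le e^{-Ad}.$$

*Proof.* We bound the information gain by a finite-rank approximation, as in Vakili et al. (2021). Fix $s\in(0,1)$. In the spectral representation of $f$, replace $e^{i\langle\omega,x\rangle}$ by

$$\mathbf 1\{U\le u_0\}\sum_{k\le K}(i\langle\omega,x\rangle)^k/k!.$$

The result is a Gaussian polynomial of degree $K$. Its mean squared error at each point is at most $\mathbb P(U>u_0)+(2u_0)^{K+1}/(K+1)!$. This is at most $s^2$ for suitable constants $u_0$ and $K$.

The kernel matrix $K_N$ of the design therefore satisfies $K_N\preceq2K'+2K''$, where

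$$\operatorname{rank}K'\le M(d+1)^K,\qquad\operatorname{tr}K'\le4N,\qquad\operatorname{tr}K''\le Ns^2.$$

Posterior variances decrease in $t$, and rule (a) selects the largest one. By the information gain identity (Srinivas et al., 2012, Lemma 5.3),

$$\max_{x,m}\sigma_N^2(x,m)\le\frac1N\sum_{t\le N}\sigma_{t-1}^2(x_t,m_t)\le\frac CN\log\det(I+\sigma^{-2}K_N)\le\frac{C(d+1)^K\log(CN)}N+Cs^2.$$

For $N=d^{K+1}$ the right side is at most $Cs^2$.

The design is deterministic. So $f_m-\mu_N(\cdot,m)$ is a centered GP with variance at most $Cs^2$, whose increments have standard deviation at most $\sqrt\lambda\|x-x'\|$. Dudley's inequality bounds its expected supremum norm by $Cs\sqrt{d\log(C/s)}$. Borell–TIS gives the claim when $s$ is small enough. □

**Lemma 5.** *Under condition (2), rule (b) gives $\|a-x^*\|\le\rho/2$ with probability at least $1-e^{-cd}$.*

*Proof.* Let $g\sim\mathcal{GP}(0,k_{\mathcal X})$ and $\theta=d\int g(x)x\,dx$, where $dx$ is the uniform probability measure. Then $\langle\theta,\cdot\rangle$ is the degree-one spherical harmonic component of $g$. By isotropy, $\theta\sim N(0,s^2I_d)$ with $\xi_1\le s^2\le1$, and $\theta$ is independent of $g'=g-\langle\theta,\cdot\rangle$.

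By (2), half the squared increment of $g'$ at overlap $q$ is

$$1-\xi(q)-s^2(1-q)\le(1-\xi_1/\lambda)(1-\xi(q)).$$

Sudakov–Fernique gives $\mathbb E\max g'\le(1-\xi_1/(2\lambda))\,\mathbb E\max g$. Also $\mathbb E\max g\ge\mathbb E\|\theta\|\ge\sqrt{\xi_1d}/2$. Since $\langle\theta,\arg\max g\rangle\ge\max g-\max g'$, Borell–TIS shows that, with probability at least $1-Ce^{-cd}$,

$$\langle\theta,\arg\max g\rangle\ge b\sqrt d,\qquad\|\theta\|\le2\sqrt d.$$

Here $b>0$ depends only on $k_{\mathcal X}$. This event is rotation invariant, so it has the same probability given any value of the maximizer.

Under $P_{\mathbf z}$, write the linear coefficient of $f_m$ as $\theta_m=s_mz_m+w_m$ with $w_m\perp z_m$. The $w_m$ are independent, and each is rotation invariant in $z_m^\perp$. With probability at least $1-e^{-cd}$, all $s_m$ lie in $[b\sqrt d,2\sqrt d]$, all $\|w_m\|\le2\sqrt d$, and $|\langle w_m,w_{m'}\rangle|\le4d/M$ for $m\ne m'$. The average of the $w_m$ then has squared norm at most $8d/M$.

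On $\mathcal E_0$ we have $\kappa\sqrt d\|z_m-x^*\|^2\le\bar G(z_m)\le8H\delta^2$. Writing bars for averages over tasks,

$$\|\bar\theta-\bar sx^*\|\le\big(2\delta\sqrt{8B/\kappa}+\sqrt{8/M}\big)\sqrt d.$$

Now fix $f\in\mathcal E_0$. The function $f_m(x)-f_m(-x)$ is odd and $CH$-Lipschitz, so it has sub-Gaussian norm at most $C$ for uniform $x$. The same is true of $\sqrt d\langle x,u\rangle$ for a unit vector $u$. Thus $\langle\hat\theta,u\rangle$ is an average of $N$ independent variables with mean $\langle\bar\theta,u\rangle$ and sub-exponential norm at most $C\sqrt d$. Bernstein's inequality and a $1/2$-net of directions give

$$\mathbb P(\|\hat\theta-\bar\theta\|>\varepsilon\sqrt d)\le2\cdot5^de^{-c\varepsilon^2N},\qquad0<\varepsilon\le1.$$

Finally, $\|a-x^*\|\le2\|\hat\theta-\bar sx^*\|/\bar s$. The constants $b,B,\kappa,\rho$ do not depend on $M$. So this is at most $\rho/2$ when $\delta$ and $\varepsilon$ are small, $M\ge M_0$ and $N=\lceil Cd\rceil$. □

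**Lemma 6.** *Fix $f\in\mathcal E_0$ and $a$ with $\|a-x^*\|\le\rho/2$. Each query of iteration $j$ in Step 2 has expected regret at most $Cd/\sqrt j$.*

*Proof.* Let $\varphi=F\circ\psi_a$ and $v^*=\psi_a^{-1}(x^*)$, so that $\|v^*\|\le\rho$. Expand $\varphi$ and $D\varphi$ at $v^*$, and use (5) and (6). For $\|v\|\le\rho$ this gives

$$\langle D\varphi(v),v^*-v\rangle\ge2(\varphi(v^*)-\varphi(v))-2H\|v-v^*\|^{2+\alpha}\ge\tfrac14\kappa\sqrt d\,\|v-v^*\|^2.$$

By the divergence theorem, $\mathbb E[g_j\mid v_j]$ is the average of $D\varphi$ over the ball of radius $h_j$ around $v_j$. It is therefore within $Hh_j$ of $D\varphi(v_j)$.

The noiseless part of $y^+-y^-$ is an odd, $2Hh_j$-Lipschitz function of $e$. The Poincaré inequality on the sphere gives

$$\mathbb E\|g_j\|^2\le\frac{n^2}{4h_j^2}\Big(\frac{4H^2h_j^2}{n-1}+2\sigma^2\Big)\le\frac{Cd^2}{h_j^2}.$$

Let $u_j=\mathbb E\|v_j-v^*\|^2$. The projection does not increase the distance to $v^*$, so

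$$u_{j+1}\le\Big(1-\frac2j\Big)u_j+\frac{Ch_j\sqrt{u_j}}j+\frac{Cd}{j^2h_j^2}\le\Big(1-\frac1j\Big)u_j+\frac{C_1\sqrt d}{j^{3/2}}.$$

We have $u_d\le1$ and $j^{-1/2}(1-\frac1{2j})\le(j+1)^{-1/2}$. By induction, $u_j\le\max(1,2C_1)\sqrt{d/j}$. The expected regret of either query is at most $H(u_j+h_j^2)\le Cd/\sqrt j$. □

*Proof of Theorem 2.* Let $\mathcal E=\mathcal E_0\cap\{\|a-x^*\|\le\rho/2\}$. Under condition (2), Lemma 5 bounds its probability.

Under condition (1), use Lemma 4 with $\varepsilon=\kappa\rho^2/16$ and $A=A_0$. The error in that lemma is a seminorm of the pair formed by $f$ and the noise. By Anderson's inequality and Lemma 2, it is at most $\varepsilon\sqrt d$ with $P_{\mathbf z}$-probability at least $1-e^{-d}$. Then $F(x^*)-F(a)\le2\varepsilon\sqrt d$, and (6) gives $\|a-x^*\|\le\rho/2$.

On $\mathcal E$, Step 1 costs at most $2H\min(T,2N)$. This is at most $d^C$ under condition (1), and at most $Cd\sqrt T$ under condition (2). Summing Lemma 6 shows that Step 2 costs at most $Cd\sqrt T$. The same lemma gives the bound on $r_T$.

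Lemmas 1 and 2, with Anderson's inequality, give $\mathbb E_{P_{\mathbf z}}\|f\|_*^2\le Cd$. So the complement of $\mathcal E$ contributes at most $CT\sqrt d\,\mathbb P(\mathcal E^c)^{1/2}$ to $\mathbb ER_T$. This is at most $1$ when $T\le e^{cd}$ and $c$ is small. □

### B.2 Proof of Theorem 3

The proof is a van Trees argument (Gill and Levit, 1995) on the rotation group. Under $P_*$ we may write $f=f^0(O^\top\cdot)$, where $f^0$ has common maximizer $e_d$ and $O$ is an independent uniform element of $SO(d)$. Fix $f^0\in\mathcal E_0$ and the internal randomness of the algorithm. Put

$$w_t=O^\top x_t,\qquad u_t=\mathbb E\|w_t-e_d\|^2,\qquad\Sigma=\sum_{t\le T}u_t.$$

For $i\le n$, let $A_i=e_ie_d^\top-e_de_i^\top$, and let $\partial_i$ be the derivative along $O\exp(sA_i)$ at $s=0$. With the observations held fixed, $\partial_iw_t=-A_iw_t$. Let $\mathcal L$ be the likelihood of the first $t-1$ observations. Its score is

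$$S_i=\partial_i\log\mathcal L=-\sigma^{-2}\sum_{j<t}\zeta_j\langle\nabla f^0_{m_j}(w_j),A_iw_j\rangle.$$

The integral of $\partial_i(\langle w_t,e_i\rangle\mathcal L)$ over $SO(d)$ vanishes. Therefore

$$\mathbb E[\langle w_t,e_i\rangle S_i]=\mathbb E\langle w_t,e_d\rangle=1-u_t/2.$$

The terms of $S_i$ are martingale differences. Lagrange's identity gives $\sum_i\langle p,A_iw\rangle^2\le\|p\|^2$ for unit $w$, and (7) gives $\|\nabla f^0_m(w)\|\le4H\|w-e_d\|$. Hence $\sum_i\mathbb ES_i^2\le Cd\Sigma$.

Sum the previous display over $i$ and apply the Cauchy–Schwarz inequality:

$$n(1-u_t/2)\le\sqrt{u_t}\sqrt{Cd\Sigma}.$$

So $u_t\ge\min(1,cd/\Sigma)$ for every $t\le T$. It follows that $\Sigma\ge c\sqrt{dT}$ when $T\ge d$. By (6), the expected regret is at least $\kappa\sqrt d\,\Sigma\ge cd\sqrt T$. Average over the internal randomness and over $f^0$, which lies in $\mathcal E_0$ with probability at least $1/2$. □

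## C Proof of Theorems 4 and 5

Throughout this appendix, $g$ is a Matérn GP on the sphere or the cube. On the cube, $\nabla$ and $\nabla^2$ are Euclidean derivatives, $\|\cdot\|_*$ is the $C^{2,\alpha}$ norm, and $\psi_a(v)=a+v$ is restricted to $\mathcal X$. Put

$$L=\log(1/\ell),\qquad E_\ell=\sqrt{2dL}.$$

The symbol $o(1)$ refers to $\ell\to0$, uniformly over $d\ge d_0(\ell)$. Constants $C_\nu$ do not depend on $\ell$.

### C.1 Suprema at Short Length Scales

Say that a centered GP $Y$ has *exponent* $h$ if its index set has a metric with two properties. The $\varepsilon$-covering numbers are at most $e^{hdL}(C_\nu/\varepsilon)^{2d}$ for $\varepsilon\le1$. The increments have standard deviation at most $C_\nu\,\mathrm{dist}^\beta$.

**Lemma 7.** *Fix $u,v>0$ and $\varepsilon\in(0,1)$. If $Y$ has exponent $h\in\{1,2\}$ and variance at most $v$, then*

$$\mathbb E\sup Y\le(\sqrt{hv}+o(1))E_\ell,\qquad\mathbb P(\sup Y\ge uE_\ell)\le e^{(h-u^2/v+o(1))dL}+e^{-3dL}.$$

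*Moreover, $\mathbb E\max g\ge(1-o(1))E_\ell$, and $\mathbb P(\max g\le(1-\varepsilon)E_\ell)\le e^{-3dL}$ for small $\ell$.*

*Proof.* A net of radius $1/L$ has at most $e^{(h+o(1))dL}$ points. By Dudley's inequality, the largest increment over distance $1/L$ has mean at most $C_\nu L^{-\beta}E_\ell$. By Borell–TIS, it obeys a bound of the same form with probability at least $1-e^{-3dL}$. The Gaussian union bound on the net gives the first two claims.

By a volume bound, $\mathcal X$ contains $(c/(\ell L))^{d-1}=e^{(1-o(1))dL}$ points at mutual distance at least $\ell L$, with $c$ absolute. Their correlations are at most some $\varrho=o(1)$. By Slepian's inequality, their maximum stochastically dominates

$$\sqrt\varrho\,N_0+\sqrt{1-\varrho}\,\max_iN_i,$$

where the $N_i$ are independent standard normals. This gives the bound on the mean. The first term is below $-\varepsilon E_\ell/2$ with probability at most $e^{-\varepsilon^2dL/(4\varrho)}$. The second is below $(1-\varepsilon/2)E_\ell$ with probability at most $\exp(-e^{\varepsilon dL/4})$. □

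For unit tangent vectors $u$, define

$$Z(x,u)=g(x)+\lambda^{-1}\nabla^2g(x)[u,u].$$

It is uncorrelated with $g(x)$, because $\mathrm{Cov}(g(x),\nabla^2g(x)[u,u])=-\lambda$. On the sphere, $\nabla^2g(x)[u,u]=D^2g(x)[u,u]-Dg(x)[x]$.

Rescale to unit length scale and use (8) and $\lambda=\nu/((\nu-1)\ell^2)$. This shows that $g$ and $Z$ have exponent $1$ for the metric $\|x-x'\|/\ell+\|u-u'\|$. It also shows that $\operatorname{Var}Z\le v_\nu$ for some $v_\nu\ge1$. With $\varepsilon_1=1/(4v_\nu)$,

$$\operatorname{Var}(g+\varepsilon_1Z)\le1+\varepsilon_1/4.\tag{12}$$

### C.2 Proof of Theorem 4

We show that every near-optimal peak carries a narrow bump that cannot be detected from a distance. Lemma 8 shows that these peaks are nondegenerate. Lemma 9 finds the bump. A change of measure then completes the proof.

**Lemma 8.** *For small $\ell$, with probability at least $1-2e^{-cd}$, every $x$ with $g(x)\ge\max g-\sqrt d$ has $\nabla^2g(x)\preceq-2\sqrt d\,I$.*

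*Proof.* Note that $\sqrt d=o(E_\ell)$. By Lemma 7, (12) and Borell–TIS, with the stated probability,

$$\max g\ge(1-o(1))E_\ell,\qquad\sup(g+\varepsilon_1Z)\le(1+\varepsilon_1/8+o(1))E_\ell.$$

At the points in question, $Z\le(1/8+o(1))E_\ell$. Hence $\nabla^2g[u,u]=\lambda(Z-g)\le-\lambda E_\ell/2\le-2\sqrt d$. □

For a bounded function $w$, let $g_w$ be the field obtained by multiplying the spectral representation of $g$ by $w(U)$. With $t=\|x-x'\|^2/2$,

$$\mathrm{Cov}(g_w(x),g_{w'}(x'))=\mathbb E[w(U)w'(U)e^{-Ut}].$$

Put $J_w(t)=\mathbb E[w(U)(1-e^{-Ut})]$. Half the squared increment of $g-\tau g_w$ is

$$J_1-2\tau J_w+\tau^2J_{w^2}.\tag{13}$$

The density $p_U$ of $U$ satisfies $p_U(u)\ge cu^{-\nu-1}$ for $u\ge1$. For $K\ge1$, define $w_K$ by

$$p_Uw_K=\tfrac2K\mathbf 1_{[K,2K]}-\tfrac1{2K}\mathbf 1_{(2K,4K]},$$

and let $W=g_{w_K}$. Its variance $V_0$ is at most $V:=CK^\nu$. The covariance $b_z(x)=\mathrm{Cov}(W(z),g(x))$ satisfies

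$$1-b_z(x)=J_{w_K}(t)=\int_1^2(1-e^{-sKt})^2\,ds,\qquad t=\tfrac12\|x-z\|^2.\tag{14}$$

Thus $b_z(z)=1$, and the gradient and Hessian of $b_z$ vanish at $z$. Also $0\le b_z(x)\le2e^{-Kt}$ and $\|b_z\|_*\le CK^{3/2}$.

**Lemma 9.** *For small $\ell$ there is $\eta\in(0,1)$ such that the following holds for $K\ge C$ and $\tau=\eta\lambda/(2KV)$. With probability at least $1-2e^{-c\tau^2d}$, every $x$ with $g(x)\ge\max g-\tau\eta\sqrt d/4$ has $W(x)\ge\eta\sqrt d/4$.*

*Proof.* Choose $w_0$ constant on each of $\{\Gamma\le1\}$ and $\{\Gamma>1\}$, with

$$\mathbb Ew_0=1,\qquad\mathbb E[Uw_0]=-\lambda.$$

This is possible because the conditional means of $U$ on the two events differ. The two values depend only on $\nu$, since $U/\lambda=(\nu-1)/\Gamma$.

For $\varepsilon_0=1/\mathbb Ew_0^2<1$, the field $g-\varepsilon_0g_{w_0}$ has variance $1-\varepsilon_0$ and exponent $1$. By Lemma 7, its expected maximum is at most $\mathbb E\max g-\sqrt d$ for small $\ell$. Convexity in $\varepsilon$ gives

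$$\mathbb E\max(g-\varepsilon g_{w_0})\le\mathbb E\max g-\varepsilon\sqrt d,\qquad0\le\varepsilon\le\varepsilon_0.\tag{15}$$

Let $\eta=1/(8\|w_0\|_\infty)$. We have

$$J_{w_0}\le\min(-\lambda t+Ct^2,\|w_0\|_\infty),\qquad J_{w_K^2}\le V\min(4Kt,1),\qquad J_{w_K}\ge\tfrac14\min(Kt,1)^2.$$

It follows that $\eta J_{w_0}+\frac\tau2J_{w_K^2}\le J_{w_K}$ for large $K$. Indeed, the left side is at most $\eta Ct^2$ when $Kt\le1$, and at most $1/8+\eta\lambda/(4K)$ otherwise.

By (13), the increments of $g-\tau W$ are therefore dominated by those of $g-\tau\eta g_{w_0}$. Sudakov–Fernique and (15) give

$$\mathbb E\max(g-\tau W)\le\mathbb E\max g-\tau\eta\sqrt d.$$

Both $g$ and $g-\tau W$ have variance at most $1$. By Borell–TIS, $\max(g-\tau W)\le\max g-\tau\eta\sqrt d/2$ with the stated probability. This implies the claim. □

*Proof of Theorem 4.* It suffices to treat one task. Indeed, $F$ is a positive constant times some $g\sim\mathcal{GP}(0,k_{\mathcal X})$. Each task is $f_m=\beta_mg+f_m'$, where $|\beta_m|\le1$ and $f'$ is independent of $g$. A noisy value of $f_m$ can thus be simulated from a noisy value of $g$.

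Choose $H=B\sqrt d$ such that $\|g\|_*\le H$ with probability at least $1-e^{-d}$. Choose $r_0\le1/4$ such that $2B(4r_0)^\alpha\le1$. Put

$$K=C_1\Lambda,\qquad\bar w=\eta\sqrt d/4,\qquad\Delta=\tau\bar w,\qquad s=\bar w/V.$$

For large $C_1$ we have $\Delta<r_0^2\sqrt d/2$ and

$$\|sb_z\|_*\le H,\qquad|sb_z(x)|\le\frac{\sigma}{2T\sqrt d}\quad\text{when }\|x-z\|>r_0.\tag{16}$$

*Peaks.* Call $z$ a *peak* of $g$ if it satisfies the first-order condition for a maximum on $\mathcal X$ and $\nabla^2g(z)\preceq-2\sqrt d\,I$.

If $\|g\|_*\le2H$ and $\nabla^2g(x)\preceq-2\sqrt d\,I$, then $g\circ\psi_x$ has Hessian at most $-\sqrt d\,I$ on $\|v\|\le4r_0$. So distinct peaks of such a function are more than $2r_0$ apart.

Let $\pi(g,z)$ be the probability that the algorithm, run on $g$, queries within distance $r_0$ of $z$ in $T$ rounds. Define

$$\Phi(z,g)=\pi(g,z)\,\mathbf 1\{z\text{ is a peak of }g,\ \|g\|_*\le2H\}.$$

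Each query is within $r_0$ of at most one peak. Therefore

$$\sum_z\Phi(z,g)\le T.\tag{17}$$

Now suppose that $\|g\|_*\le H$ and that the conclusions of Lemmas 8 and 9 hold. Let $g(x)\ge\max g-\Delta$, and let $v$ maximize $g\circ\psi_x$ over $\|v\|\le r_0$. Strong concavity gives $\sqrt d\|v\|^2/2\le\Delta$, so $\|v\|<r_0$. Hence $z=\psi_x(v)$ is a peak within $r_0$ of $x$, and $W(z)\ge\bar w$.

*Removing the bump.* Let $\tilde\pi(g,z)$ be defined like $\pi(g,z)$, with the added requirement that $|\zeta_t|\le\sigma\sqrt d$ before the first query near $z$. On that event, (16) bounds by $e$ the likelihood ratio of the preceding observations under $g$ and under $g-sb_z$. Thus

$$\tilde\pi(g,z)\le e\,\pi(g-sb_z,z).$$

By (14), $z$ is a peak of $g$ exactly when it is a peak of $g-sb_z$. The probability that some query is $\Delta$-optimal is therefore at most

$$Ce^{-cd}+2e^{-c\tau^2d}+2Te^{-d/2}+e\,\mathbb E\sum_z\mathbf 1\{W(z)\ge\bar w\}\,\Phi(z,g-sb_z).\tag{18}$$

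*Change of measure.* Apply (3) to the last sum. On the cube, apply it to each open face and sum directly over the vertices.

For fixed $z$, write $g=g^\perp+W(z)b_z/V_0$, where $g^\perp$ is independent of $W(z)$. The gradient and Hessian of $g$ at $z$ depend only on $g^\perp$. So neither the conditioning nor the determinant in (3) involves $W(z)$.

Replacing $g$ by $g-sb_z$ replaces $W(z)=w$ by $w-sV_0$. For $w\ge\bar w$, the ratio of the $N(0,V_0)$ densities at $w$ and at $w-sV_0$ is

$$e^{-sw+s^2V_0/2}\le e^{-\bar w^2/(2V)}.$$

Change variables in $w$, apply (3) in reverse, and use (17). The expectation in (18) is then at most $Te^{-\bar w^2/(2V)}\le Te^{-cd/\Lambda^\nu}$.

Finally, $\tau$ is of order $\Lambda^{-\nu-1}$ and $T\le e^\Lambda$. If $d/\Lambda^{2\nu+2}$ exceeds a large constant, then (18) is at most $C\exp(-cd/\Lambda^{2\nu+2})$. Otherwise this bound is trivial for large $C$. Since $\Delta\ge c\sqrt d/\Lambda^{\nu+1}$, the theorem follows. □

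### C.3 Proof of Theorem 5

Let $A=\{\|z_1-z_2\|\le\delta\}$. Partition the cube into at most $(C/\delta)^d$ cells of diameter at most $\delta$, with $C$ absolute. Under $P$, the points $z_1,z_2$ are independent and identically distributed. The Cauchy–Schwarz inequality gives

$$P(A)\ge(\delta/C)^d=e^{-(1+o(1))dL}.$$

Call an event *negligible* if its $P$-probability is at most $e^{-(1+c_\nu)dL}$, with $c_\nu>0$ independent of $\ell$. For small $\ell$, a union of finitely many negligible events has probability at most $e^{-d}$ given $A$. The following four properties hold outside negligible events.

**(i) $F$ is concave at high points.** Define $Z$ from $F$ in place of $g$. By (12), $F+\varepsilon_1Z$ has variance at most $(1+\varepsilon_1/4)/2$. By Lemma 7, we may assume that $F+\varepsilon_1Z\le(1+\varepsilon_1/4)E_\ell$ everywhere. If $F(x)\ge(1-\varepsilon_1/4)E_\ell$, then $Z\le E_\ell/2$, and so $\nabla^2F(x)\preceq0$.

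**(ii) The tasks vary slowly.** For fixed $R$, the pairs $(x,x')$ with $\|x-x'\|\le R\ell$ give exponent $1$ for the Euclidean metric divided by $\ell$. On these pairs, $f_m(x)-f_m(x')$ has variance at most $2R^2$. By Lemma 7, we may assume that $|f_m(x)-f_m(x')|\le3RE_\ell$ there. We use this for two values of $R$.

**(iii) High points are close together.** Put $\gamma=\varepsilon_1/24$. Choose $R>\gamma$ such that $k_{\mathcal X}\le1/4$ beyond distance $R\ell$, and let $k_\gamma<1$ be the kernel value at distance $\gamma\ell$. The field $(F(x)+F(x'))/2$ has variance $(1+k_{\mathcal X}(x,x'))/4$.

Apply Lemma 7 with $u=1-2\varepsilon$, first to distances above $R\ell$ and then to distances in $[\gamma\ell,R\ell]$. The values of $h-u^2/v$ are

$$2-\tfrac{16}5(1-2\varepsilon)^2\qquad\text{and}\qquad1-\frac{4(1-2\varepsilon)^2}{1+k_\gamma}.$$

Both are below $-1$ for a small $\varepsilon\le\varepsilon_1/16$ that depends only on $\nu$. So we may assume that any two points with $F\ge(1-2\varepsilon)E_\ell$ are within $\gamma\ell$ of each other.

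**(iv) A high point exists.** By Lemma 7, we may assume that $\max f_m\ge(1-\varepsilon/2)E_\ell$ for both tasks. On $A$, property (ii) with $R=\varepsilon/6$ gives $F(x^*)\ge F(z_1)\ge(1-\varepsilon)E_\ell$.

Now fix $\ell$ small enough that $\sqrt d\le\varepsilon E_\ell$. By Lemmas 1 and 4, outside further negligible events, $\|f\|_*\le C\sqrt d$ and rule (a) with $N\le d^C$ returns a point $a$ with $F(a)\ge F(x^*)-\sqrt d$. Let $\mathcal E$ be the event that none of the negligible events occurs.

On $\mathcal E$, properties (iii) and (iv) show that the convex set

$$\mathcal X_a=\{x\in\mathcal X:\|x-a\|\le\gamma\ell\}$$

contains $x^*$. By (ii) with $R=\gamma$, we have $F\ge(1-2\varepsilon-3\gamma)E_\ell\ge(1-\varepsilon_1/4)E_\ell$ on $\mathcal X_a$. By (i), $F$ is concave there.

Agarwal et al. (2013) give an algorithm for a $1$-Lipschitz convex function with values in $[0,1]$ on a compact convex set, observed with sub-Gaussian noise. Its regret is at most $\mathrm{poly}(d,\log T)\sqrt T$ with probability at least $1-1/T$. Run it on $\mathcal X_a$ for $-F$, after shifting and dividing by $C\sqrt d$. Answer each of its queries by evaluating the two tasks in consecutive rounds and averaging.

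Step 1 costs at most $d^C$, and the failure event of this algorithm adds at most $C\sqrt d$ to the expected regret. Hence $\mathbb E[R_T\mid\mathcal E]\le(d\log2T)^C\sqrt T$. □
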